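# ASTRAL: a one-merger proof of statistical consistency on true gene trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** ASTRAL estimates a species tree by maximizing quartet agreement with a collection of gene trees. Its main guarantee is statistical consistency under the multi-species coalescent. The difficult step is to show that, on any four species, the most probable gene tree topology is that of the species tree. Earlier proofs of this step compute probabilities for each rooted four-species shape, or permute lineages in coalescent histories.

**Results:** We give a short, self-contained proof of consistency for both the exact and the default versions of ASTRAL. As in the original theorem, the species tree is binary with positive branch lengths, and the input consists of independent, error-free gene trees with one leaf for every species. The proof examines a single merger of lineages and counts the pairs that could take part in it. One event of positive probability then shows both that the species tree is the unique optimum and that it lies in the search space.

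**Supplementary information:** A proof of correctness of the dynamic program follows the references.

## 1 INTRODUCTION

Gene lineages traced backwards in time need not merge in the first population they share. This phenomenon, incomplete lineage sorting, makes gene trees differ from the species tree, and is described by the multi-species coalescent (Kingman, 1982; Rannala and Yang, 2003). With five or more species, even the most probable unrooted gene tree can be the wrong one (Degnan, 2013).

ASTRAL (Mirarab *et al.*, 2014) avoids this problem by scoring candidate trees on sets of four species. Its authors showed that it is statistically consistent, even when its search is confined to bipartitions found in the input. Their argument imports the *quartet inequality*: on any four species, the species tree topology is strictly more probable than either alternative. It also uses the fact that some gene tree eventually equals the species tree.

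Allman *et al.* (2011) obtained the quartet inequality by computing the gene tree distribution on the balanced and the caterpillar four-species trees. These two shapes are also treated separately in extensions to gene duplication and loss (Hill *et al.*, 2020; Markin and Eulenstein, 2020). The shortest earlier route we know uses symmetry, as in the classical three-species calculation (Nei, 1987). In the form given by Kreidl (2011), one locates the common ancestor of three of the four species and divides the histories according to whether their lineages reach it separately. When they do, permuting those lineages matches histories of equal probability.

We present a proof that needs no rooted shapes, no restriction of the model to four species and no matching of histories. It starts from a known observation: the first coalescence among four lineages determines their unrooted topology (e.g. Baños, 2019, Observation 1). We use it to write the probability of a topology as a weighted count of its sides that fit inside clusters of the species tree, with weights that do not depend on the topology. The species tree maximizes every term of this count.

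The theorem and the quartet inequality are not new, and the passage from the inequality to consistency follows Mirarab *et al.* (2014). Our contribution is the counting argument that replaces the imported result, together with the use of one event for both strictness and feasibility.

## 2 APPROACH

Let $S$ be a set of $n\ge4$ species. A *quartet* is a four-element subset of $S$. A quartet $q=\{a,b,c,d\}$ has three topologies, $ab|cd$, $ac|bd$ and $ad|bc$, and the two pairs in a topology are its *sides*. An unrooted binary tree $T$ on $S$ induces one of them, written $T[q]$. If an edge of $T$ separates two members of $q$ from the other two, then these pairs are the sides of $T[q]$.

ASTRAL addresses the Maximum Quartet Support Species Tree (MQSST) problem:

- Input: unrooted binary gene trees $G_1,\dots,G_k$ on $S$, and a set $\mathcal X$ of bipartitions of $S$.
- Output: among the *feasible* trees (unrooted binary trees on $S$ with all their bipartitions in $\mathcal X$), one that maximizes
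$$\operatorname{score}(T)=\sum_q \#\{i: G_i[q]=T[q]\}.$$

The exact version allows all bipartitions, and the default version allows those of $G_1,\dots,G_k$. Both are computed by a dynamic program. We state the two theorems of Mirarab *et al.* (2014) with their numbering.

**THEOREM 1.** *If a feasible tree exists, ASTRAL returns an optimal solution to MQSST in $O(n^2x^2k)$ time, where $x=|\mathcal X|$. In default mode the time is $O(n^4k^3)$.*

The dynamic program and its proof are given in the Supplementary Materials. We claim no simplification of this part.

*The model.* The species tree is a rooted binary tree on $S$, with unrooted topology $T^*$. The edge above each internal node $v$ is a *population*, also called $v$, of length $t_v>0$. The population above the root has infinite length. The *cluster* $S_v$ is the set of species below $v$.

One lineage starts at each species, and we identify a lineage with the set of species descending from it. Populations are processed one at a time in a fixed order, children before parents. The lineages left by the children of $v$ enter $v$, where each pair merges at rate 1 for time $t_v$. Thus the lineages in $v$ always partition $S_v$. The unrooted gene tree $G$ records the mergers: each lineage $L\ne S$ gives an edge of $G$ separating $L$ from $S-L$.

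We use two immediate properties of this process.

**(U)** Given the mergers so far, and given that the next one occurs in $v$, all pairs of lineages in $v$ are equally likely to merge. This holds because all pairs have the same rate.

**(P)** The event $E$ that every population ends with a single lineage has probability $\rho>0$. Indeed, working upwards, each population then has just two lineages to merge, so $\rho=\prod_{v\ne\text{root}}(1-e^{-t_v})$. On $E$, the one merger in $v$ creates the lineage $S_v$, and hence $G=T^*$.

**THEOREM 2.** *Let $G_1,G_2,\dots$ be independent gene trees from the model above. Almost surely, for all sufficiently large $k$, ASTRAL returns $T^*$ on input $G_1,\dots,G_k$ whenever $\mathcal X$ contains the bipartitions of these trees. In particular, the exact and the default versions are statistically consistent.*

**Proof.** Fix a quartet $q$. Call *decisive* the first merger that creates a lineage containing more than one member of $q$. This lineage contains exactly two members of $q$, so these two form a side of $G[q]$.

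Before the decisive merger, the members of $q$ lie in different lineages. So if the next merger occurs in $v$, then by (U) all pairs in $q\cap S_v$ have the same chance of being joined by it. Summing over the possible pasts, the probability that the decisive merger occurs in $v$ and joins a given pair in $q\cap S_v$ is a number $\lambda_v$ that does not depend on the pair. (Put $\lambda_v=0$ if there is no such pair.) Hence every topology $\tau$ on $q$ satisfies

$$\Pr(G[q]=\tau)=\sum_v\lambda_v\cdot\#\{\text{sides of }\tau\text{ contained in }S_v\}.\tag{1}$$

The counts in (1) are as follows.

| Members of $q$ in $S_v$ | 0 or 1 | 2 | 3 | 4 |
|---|:-:|:-:|:-:|:-:|
| Sides of $T^*[q]$ in $S_v$ | 0 | 1 | 1 | 2 |
| Sides of another topology in $S_v$ | 0 | 0 | 1 | 2 |

Only the column for two members involves the species tree. There the edge above $v$ separates those two from the other two, so they form a side of $T^*[q]$ and of no other topology. Subtracting, for each $\tau\ne T^*[q]$,

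$$\Pr(G[q]=T^*[q])-\Pr(G[q]=\tau)=\sum_{v:\,|q\cap S_v|=2}\lambda_v\ \ge\ \rho>0.\tag{2}$$

To see the inequality, note that the sum is the probability that the decisive merger occurs in a population with $|q\cap S_v|=2$. This always happens on $E$, where the lineage created in $v$ is $S_v$ itself.

By (2), (P) and the strong law of large numbers, the following both hold almost surely for all large $k$:

- for each of the finitely many quartets $q$, the topology $T^*[q]$ is strictly the most frequent in $G_1,\dots,G_k$;
- some $G_i$ with $i\le k$ equals $T^*$.

Then $T^*$ is feasible, and it outscores every tree that differs from it on some quartet.

Every other binary tree does differ on some quartet. This is classical (Colonius and Schulze, 1981), and we recall the reason. Leaves $a,b$ share a neighbour exactly when $ab|cd$ is induced for all other leaves $c,d$: if the path from $a$ to $b$ has two interior nodes, a leaf hanging from each violates this. So two trees with the same quartet topologies have such a pair $a,b$ in common. After deleting $a$ they are equal, by induction down to three leaves, and in both trees $a$ attaches to the edge at $b$.

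Thus $T^*$ is the unique optimal feasible tree, and ASTRAL returns it by Theorem 1. ∎

Note that (2) also gives a median property. Let $D(T,T')$ count the quartets on which two trees differ. Summing (2) over the quartets on which $T$ and $T^*$ differ yields $\mathbb E\,D(G,T)\ge\mathbb E\,D(G,T^*)+\rho\,D(T,T^*)$.

## 3 DISCUSSION AND CONCLUSIONS

The probabilistic content of the proof is identity (1) and one column of a table. The weights $\lambda_v$ absorb the branch lengths, the position of the root and the lineages of all other species, and they are never computed. The symmetry argument compares whole histories, and so needs invariance of the process after three chosen lineages meet. Here symmetry is used for one uniform choice of a pair, and what happens after that choice is irrelevant. In particular, the proof applies unchanged to any process of pairwise mergers in the populations that satisfies (U) and (P).

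The familiar formulas can be recovered, although the proof does not need them. The populations with $|q\cap S_v|=2$ form the middle path of $T^*[q]$, say of total length $\ell$. They are processed before any population holding more members of $q$, since intersecting clusters are nested. In each of them, the two relevant lineages merge at rate 1. The sum in (2) is therefore $1-e^{-\ell}$, which gives the probabilities $1-\frac23e^{-\ell}$, $\frac13e^{-\ell}$ and $\frac13e^{-\ell}$ of Allman *et al.* (2011).

The bound $\rho$ can be exponentially small in $n$, so it is not a useful guide to the number of genes required. That question is studied by Shekhar *et al.* (2018) for the exact version, and by Uricchio *et al.* (2016) and McNulty (2026) for the appearance of the true bipartitions in the input. Like the original theorem, our result does not address gene tree estimation error or missing species.

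## SUPPLEMENTARY MATERIALS

We prove Theorem 1 so that no step rests on the original paper. The algorithm and the double counting are those of Mirarab *et al.* (2014), whose recursion builds on Hallett and Lagergren (2000).

*Weights.* An *ordered topology* is an ordered pair $(\{a,b\},\{c,d\})$ of disjoint pairs of species. A tripartition $P=(P_1|P_2|P_3)$ of $S$ *supports* it if $a$ and $b$ lie in two different parts, and $c$ and $d$ both lie in the third. Each internal node $u$ of an unrooted binary tree defines a tripartition $P^u$, given by the three components left when $u$ is deleted.

A tree has exactly one node supporting $(\{a,b\},\{c,d\})$ if it induces $ab|cd$, and none otherwise. Indeed, the only candidate is the node where the paths between $a$, $b$ and $c$ meet. That node qualifies exactly when $d$ lies in the same component as $c$, which means that the tree induces $ab|cd$.

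Let $W(P)$ count the pairs consisting of an index $i$ and an ordered topology that is supported by $P$ and induced by $G_i$. Each topology has two orderings, so

$$2\operatorname{score}(T)=\sum_{u\text{ internal in }T}W(P^u).\tag{3}$$

*The recursion.* Let $\mathcal X^*$ be the set of parts of bipartitions in $\mathcal X$. ASTRAL computes $C(A)$ for $A\in\mathcal X^*\cup\{S\}$ in order of increasing size. It sets $C(A)=0$ for singletons, and otherwise

$$C(A)=\max_{\substack{B\subset A\\ B,\;A-B\,\in\,\mathcal X^*}}\bigl[C(B)+C(A-B)+W(B\,|\,A-B\,|\,S-A)\bigr].$$

The last term is taken to be 0 when $A=S$, and an empty maximum is $-\infty$.

By induction on $|A|$, the value $C(A)$ is the largest total weight of the internal nodes of a rooted binary tree on $A$ whose non-root clusters all lie in $\mathcal X^*$. For $A=S$, these trees are exactly the feasible trees rooted on an edge, and the root has weight 0. By (3), $C(S)$ is twice the optimal score, and backtracking produces an optimal tree.

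*Running time.* Suppose that tripartitions $P$ and $R$ both support an ordered topology. The placement of its four species determines a unique permutation $\pi$ matching each part $P_j$ with a part $R_{\pi(j)}$. Put $m_j=|P_j\cap R_{\pi(j)}|$. The number of ordered topologies that yield a given $\pi$ is

$$\binom{m_1}{2}m_2m_3+m_1\binom{m_2}{2}m_3+m_1m_2\binom{m_3}{2}.$$

A gene tree supports each ordered topology it induces at exactly one node. Hence $W(P)$ is the sum of these numbers over the six permutations and over the tripartitions $R$ of the $k(n-2)$ internal gene tree nodes. The intersection sizes take $O(n)$ time per node, so one weight takes $O(n^2k)$ time.

The recursion examines $O(x^2)$ pairs $(A,B)$. For each pair, testing $B\subset A$ and looking up $A-B$ takes $O(n)$ time if the sets are stored as bit vectors in a trie. The total time is therefore $O(n^2x^2k)$. In default mode $x\le k(2n-3)$, which gives $O(n^4k^3)$. ∎
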